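# Bounded Error Propagation in Learning Sparse Discrete Bayesian Networks with Smoothed and Adversarially Tuned Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint-based structure learning relies on faithfulness, which is usually justified by drawing the probability tables at random. This justification fails once some tables are tuned to the others, and one missed dependence can then cause many further mistakes. We show that the mistakes can be kept proportional to the amount of tuning. Consider a discrete network on $n$ variables with in-degree at most $d$, whose table entries are randomly perturbed and at least $\gamma$, where $d$ and $\gamma$ are fixed. An adversary sees all the tables and rewrites any $b$ of them, possibly making them deterministic. We prove that, with high probability, a classical exhaustive algorithm reports no false edge and recovers the skeleton and the v-structures exactly outside a set of $O(b)$ nodes. Its time and sample size are polynomial in $n$ and the inverse perturbation size, and do not depend on $b$. For $d\ge2$, a loss of $\Omega(b)$ nodes is unavoidable, and the SCD algorithm of Lee, Yang and Park can add $\Omega(n)$ false arcs when $b=1$. The main tool is a quantitative form of the genericity of faithfulness: among tables with entries at least $\gamma$, those for which tests of order at most $d$ miss an arc or a collider at $t$ different nodes have codimension $\Omega(t)$. A corresponding probability bound holds for near misses.

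## 1 Introduction

A Bayesian network is learned in order to find out how the variables of a domain are related. In a large domain some relations will be missed, so it matters whether those misses spoil the rest of the result. Lee, Yang and Park [1] raised this issue for their SCD algorithm, which uses the graph built so far to choose its next conditional independence test. They called the effect *error propagation* and measured it in experiments.

Some tests mislead at every sample size, because the distribution has an independence that the graph does not imply. The standard reply is that such unfaithful parameters have measure zero [2,3]. The standard objection is that engineered and evolved systems contain regulators, which are tuned to cancel the effects of other mechanisms [4]. A measure zero statement gives no guarantee even if only one table among a million has been tuned. We ask how much of the structure a given amount of tuning can destroy.

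Our results concern discrete networks with in-degree at most $d$ whose untuned table entries are at least $\gamma$. In this summary, constants depend on $d$ and $\gamma$ only. We assume no variable ordering and no bound on the out-degree.

1. **Failures cannot share a few coincidences.** Making tests of order at most $d$ miss an arc or a collider at $t$ nodes takes $\Omega(t)$ independent equations on the parameters (Theorem 1). If the entries are independent with densities at most $\phi$, then $t$ such dependences are all smaller than $\lambda$ with probability at most $(\mathrm{poly}(n)\,\phi\lambda)^{\Omega(t)}$ (Theorem 2).
2. **Tuned networks can be learned.** Let an adversary see these random tables and then overwrite $k$ entries, keeping all entries at least $\gamma$. With high probability, an algorithm with polynomial time and sample size reports no false edge and misses $O(k)$ edges and v-structures (Theorem 4). If $b$ tables are replaced by arbitrary ones, the same algorithm is exact outside $O(b)$ nodes (Theorem 5). Thus a small constant fraction of all mechanisms may be adversarial. We also allow all the tables to be selected jointly for an event of probability at least $n^{-\kappa}$, at the cost of $O(\kappa)$ more nodes.
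3. **The linear loss is optimal.** Every learner can be made to lose $\Omega(b)$ nodes, and a single tuned table can make SCD add $\Omega(n)$ false arcs (Section 4).

## 2 Bayesian Networks

Structure learning algorithms are either score-based, like K2 [5], or constraint-based, like SGS and PC [2]. Under faithfulness, the latter recover the *pattern* of the graph, that is, its skeleton and its v-structures. The pattern determines the Markov equivalence class [6].

Earlier work on the typicality of faithfulness concerns the first failure. The unfaithful parameters are a null set [2,3], and the unfaithful distributions are nowhere dense [7]. Uhler et al. [8] estimate the volume of the Gaussian parameters that have at least one near failure, and show that it can be large. Closer to our question, Drton et al. [9] study what one extra independence implies in a Gaussian network. Boege et al. [10] use the rank of a Jacobian to bound the dimension of Gaussian models with zeros in both the covariance matrix and its inverse.

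Another line of work weakens the faithfulness assumption [11,12,13]. Most recently, Jahn et al. [14] control the false discovery rate in Gaussian networks of bounded total degree under a very weak version of it. Harviainen et al. [15] instead let an oracle give a bounded number of wrong answers, and show that one wrong answer can prevent exact identification. One tuned table may change a great many answers, so our setting is different from theirs. We know of no earlier bound on the damage done by tables chosen as functions of the other tables. Our model combines smoothed analysis [16] with a semi-random adversary [17].

**Notation.** There are $n\ge2$ nodes, and node $v$ carries a variable $X_v\in\{0,\dots,q-1\}$, where $q\ge2$. In a DAG $G$, the parent set of $v$ is $\Pi_v$, and $|\Pi_v|\le d$ throughout, where $d\ge1$. In proofs we fix a topological order $\prec$ of $G$. The distribution of the network is
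$$P(x)=\prod_v\theta_v(x_v\mid x_{\Pi_v}).$$
The *free entries* are the numbers $\theta_v(j\mid w)$ with $j\ne0$, and they serve as coordinates. A table has at most $Q=q^{d+1}$ of them.

A table is *$\gamma$-positive* if all its entries, including those with $j=0$, are at least $\gamma$. Here $0<\gamma\le1/q$. If the tables of a set $R$ of nodes are $\gamma$-positive, then conditioning in topological order gives $P(X_R=x_R)\ge\gamma^{|R|}$.

Random tables are *$(\gamma,\phi)$-smoothed* if they are almost surely $\gamma$-positive and their free entries are independent, each with a density bounded by $\phi$. For example, take any $2\gamma$-positive tables and add independent uniform noise from $[-\sigma,\sigma]$ to the free entries, where $\sigma\le\gamma/q$. Then $\phi=1/(2\sigma)$.

**Definition 1 (Tuned Network).** A tuned network is produced from an arbitrary DAG $G_0$ of in-degree at most $d$ in two steps.

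1. *Selection.* The tables are drawn from a law $\mu\le n^{\kappa}\nu$, where $\nu$ is $(\gamma,\phi)$-smoothed and $\kappa\ge0$ is an integer. For instance, $\mu$ may be $\nu$ conditioned on any event of probability at least $n^{-\kappa}$.
2. *Editing.* An adversary sees all the tables and chooses a set $B$ of $b$ nodes. For each node in $B$, it either overwrites some free entries, or chooses a new set of at most $d$ parents and writes a whole new table. The result must be a Bayesian network, and its DAG is called $G$.

We write $k$ for the number of free entries written, so $b\le k\le Qb$. The learner then receives independent samples from the edited network. It knows $d,q,\gamma,\phi$, but not $b,k,\kappa$. Its goal is the pattern of $G$.

## 3 Causal Discovery from Tuned Networks

We first bound the number of nodes at which tests can fail together. We then give the algorithm and prove its correctness, first for positive edits and then for arbitrary ones.

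### 3.1 Simultaneous Failures of Tests

A *probe* is a tuple $\tau=(u,v,S,s)$, where $u\ne v$ are nodes, $S$ is a set of at most $d$ other nodes, and $s$ is a value of $X_S$. There are at most $T=n^{d+2}q^d$ probes. The four *cells* of $\tau$ are
$$p_{ij}=P(X_u=i,\ X_v=j,\ X_S=s),\qquad i,j\in\{0,1\}.$$
We put
$$\Delta(\tau)=p_{11}p_{00}-p_{10}p_{01},\qquad F(\tau)=\ln\frac{p_{11}p_{00}}{p_{10}p_{01}},$$
where $F$ is defined when the cells are positive. If $X_u$ and $X_v$ are independent given $X_S$, then $\Delta(\tau)=0$.

**Definition 2 (Weak Node).** A probe $(u,v,S,s)$ *belongs to* a node $c$ in either of two cases:

- one of $u,v$ is $c$ and the other is in $\Pi_c$ (an *arc probe*);
- $u,v\in\Pi_c$ and $c\in S$ (a *collider probe*).

For $0<\beta\le1/4$, the node $c$ is *$(\beta,\lambda)$-weak* if some probe $\tau$ belonging to $c$ has all cells at least $\beta$ and $|F(\tau)|\le\lambda$.

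The value of a probe can depend on every table in the network. The next lemma says that the table of its own node always has a substantial influence on it, while the influences along one chosen direction per table have a bounded sum of squares. The second part is a martingale form of the level-one inequality of Boolean analysis [18].

**Lemma 1.** *Let $c_1,\dots,c_t$ be distinct nodes with $\gamma$-positive tables; the other tables are arbitrary. Let $\tau_i$ belong to $c_i$ and have all cells at least $\beta$. Then there are directions $U_1,\dots,U_t$, where $U_i$ has coordinates in $\{0,\pm1\}$ and is supported on the table of $c_i$, such that the derivatives $J_{ij}=\partial_{U_j}F(\tau_i)$ satisfy*
$$J_{ii}\ge1,\qquad \sum_{j=1}^tJ_{ij}^2\le M(\beta):=\frac{32\ln(1/\beta)}{\gamma^2}\qquad\text{for all } i.$$

*Proof.* Write $c=c_i$ and $\tau_i=(u,v,S,s)$. For an arc probe, put $h=1$ and $h'=0$. For a collider probe, let $h$ be the value that $s$ gives to $c$, and let $h'$ be any other value. Consider the rows $w$ of the table of $c$ in which all members of $\{u,v\}\setminus\{c\}$ equal 1. The direction $U_i$ raises $\theta_c(h\mid w)$ and lowers $\theta_c(h'\mid w)$ at unit rate in each of these rows. Put
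$$g_i(x)=\partial_{U_i}\ln\theta_c(x_c\mid x_{\Pi_c}).$$
Then $|g_i|\le1/\gamma$. Row sums are preserved, so $\mathbb E[g_i\mid X_{\prec c}]=0$. Since $\partial_{U_i}P(x)=g_i(x)P(x)$, every event $E$ of positive probability satisfies
$$\partial_{U_i}\ln P(E)=\mathbb E[g_i\mid E].\tag{1}$$

For the diagonal entries there are two cases.

1. *Arc probe.* By symmetry let $c=v$. Then $g_i\ge1$ on the event of cell $11$, $g_i\le-1$ on that of cell $10$, and $g_i=0$ on the other two. By (1), $J_{ii}\ge2$.
2. *Collider probe.* Here $g_i\ge1$ on the event of cell $11$ and $g_i=0$ on the other three. By (1), $J_{ii}\ge1$.

For the sum of squares, take a unit vector $\alpha\in\mathbb R^t$ and put $Z=\sum_j\alpha_jg_j$. Taken in topological order, the summands are martingale differences bounded by $|\alpha_j|/\gamma$. Hoeffding's lemma gives $\mathbb E e^{\xi Z}\le e^{\xi^2/(2\gamma^2)}$ for $\xi>0$. If $P(E)\ge\beta$, Jensen's inequality gives
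$$\exp\big(\xi\,\mathbb E[Z\mid E]\big)\le\mathbb E[e^{\xi Z}\mid E]\le\beta^{-1}e^{\xi^2/(2\gamma^2)}.$$
Taking $\xi=\gamma\sqrt{2\ln(1/\beta)}$ yields $\mathbb E[Z\mid E]\le\sqrt{2\ln(1/\beta)}/\gamma$. Since $\alpha$ was arbitrary, the vector $(\mathbb E[g_j\mid E])_j$ has at most this Euclidean norm. By (1), each row of $J$ is a signed sum of four such vectors. □

A matrix with a large trace and a small Frobenius norm has high rank; see, for example, [19]. We need a version that also provides a large minor.

**Lemma 2.** *In the setting of Lemma 1, write $M=M(\beta)$. Let $A$ be the Jacobian of $F(\tau_1),\dots,F(\tau_t)$ with respect to the free entries of the tables of $c_1,\dots,c_t$. Then $\operatorname{rank}A\ge t/M$. Moreover, for $r=\lceil t/(4M)\rceil$, some $r\times r$ minor of $A$ has absolute value at least $(2nQ)^{-r}$.*

*Proof.* We have $J=AU$, where $U$ has columns $U_1,\dots,U_t$. By Lemma 1, the singular values $\sigma_i$ of $J$ satisfy
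$$\sum_i\sigma_i\ge\operatorname{tr}J\ge t,\qquad\sum_i\sigma_i^2\le Mt.$$
The Cauchy–Schwarz inequality gives $t\le\sqrt{Mt\operatorname{rank}J}$, which proves the first claim.

Suppose exactly $r_0$ singular values of $J$ are at least $1/2$. Then $t\le t/2+\sqrt{r_0Mt}$, so $r_0\ge r$. The columns of $U$ have disjoint supports of size at most $Q$, so its operator norm is at most $\sqrt Q$. Hence $A$ has $r$ singular values that are at least $1/(2\sqrt Q)$.

By the Cauchy–Binet formula, the squares of the $r\times r$ minors of $A$ sum to the $r$th elementary symmetric function of its squared singular values. This sum is therefore at least $(4Q)^{-r}$. There are at most $n^r(nQ)^r$ such minors, and the second claim follows. □

**Theorem 1.** *Fix $G$. Among the $\gamma$-positive parameters, consider those for which at least $t$ nodes each have a probe belonging to them with $\Delta=0$. This set has codimension at least*
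$$\frac{\gamma^2\,t}{32(d+2)\ln(1/\gamma)}.$$

*Proof.* All cells are at least $\gamma^{d+2}$, so $\Delta=0$ is equivalent to $F=0$. The set is a finite union of sets $\{F(\tau_1)=\dots=F(\tau_t)=0\}$, with probes belonging to distinct nodes. At every point of such a set, Lemma 2 shows that at least $t/M(\gamma^{d+2})$ of the defining functions have independent gradients. Near that point, the set lies in a submanifold of at least that codimension. □

This proof uses only the bound on $|S|$, so it applies to DAGs of any in-degree. The linear order is optimal, since $t$ disjoint arcs between binary variables can be hidden by $t$ equations.

For finite samples we must also control near failures. We use two standard facts.

- *Area formula* [20]. If $f$ is a $C^1$ map from an open subset of $\mathbb R^r$ to $\mathbb R^r$, and $\Omega$ is a measurable subset of its domain, then $\int_\Omega|\det Df|=\int\#(\Omega\cap f^{-1}(y))\,dy$.
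- *Bézout's bound* [21]. A system of $r$ real polynomial equations of degree at most $e$ in $r$ unknowns has at most $e^r$ solutions at which its Jacobian is nonsingular.

Put
$$L=8\phi\,n^{d+5}q^{3d+2}.$$

**Theorem 2.** *Fix $G$, a set $B$ of nodes, and arbitrary tables for $B$. Let the other tables be $(\gamma,\phi)$-smoothed. For every integer $t\ge1$ and every $\lambda>0$,*
$$\Pr\big[\text{at least } t \text{ nodes outside } B \text{ are } (\beta,\lambda)\text{-weak}\big]\le(L\lambda)^{\lceil t/(4M(\beta))\rceil}.$$

*Proof.* Let $r$ be the exponent. If the event occurs, Lemma 2 provides $r$ probes and $r$ free entries outside $B$ with three properties:

1. all cells of these probes are at least $\beta$;
2. each of these probes has $|F|\le\lambda$;
3. the corresponding Jacobian determinant has absolute value at least $(2nQ)^{-r}$.

There are at most $(TnQ)^r$ choices of probes and entries. Fix one choice and condition on all the other entries. The cells are now polynomials of degree at most $n$ in the $r$ chosen entries. On the open set where the cells are positive, let $f=(f_1,\dots,f_r)$ be the values of $F$ at the chosen probes. Let $\Omega\subseteq\mathbb R^r$ be the set where the three properties hold.

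Every point of $\Omega\cap f^{-1}(y)$ solves the $r$ equations
$$p^{(i)}_{11}p^{(i)}_{00}-e^{y_i}p^{(i)}_{10}p^{(i)}_{01}=0,\qquad i=1,\dots,r,$$
each of degree at most $2n$. At such a point, the gradient of the $i$th left side is $p^{(i)}_{11}p^{(i)}_{00}\nabla f_i$, so the solution is nonsingular. Bézout's bound gives $\#(\Omega\cap f^{-1}(y))\le(2n)^r$. Since $f(\Omega)\subseteq[-\lambda,\lambda]^r$, the area formula gives
$$(2nQ)^{-r}\operatorname{vol}(\Omega)\le(2n)^r(2\lambda)^r.$$
The chosen entries have joint density at most $\phi^r$, so they fall in $\Omega$ with probability at most $(8n^2Q\phi\lambda)^r$. Summing over all choices gives $(8Tn^3Q^2\phi\lambda)^r=(L\lambda)^r$. □

Because the exponent grows with $t$, we can afford a union bound over everything the adversary might do. Given $0<\delta<1$, fix from now on
$$\beta=\frac{\gamma^{d+2}}2,\qquad\varepsilon=\frac{\delta\beta}{2L},\qquad\lambda=\varepsilon^3,\qquad C=\frac{128(d+4)\ln(1/\gamma)}{\gamma^2}.\tag{2}$$
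Since $\gamma\le1/2$, we have $C\ge4M(\beta/2)$. None of these numbers depends on $b$, $k$ or $\kappa$.

**Theorem 3.** *With probability at least $1-\delta/2$ over the selection step, the following holds for every $k$ and every edit that writes $k$ entries. In the edited network, at most $C(2k+\kappa)$ nodes outside $B$ are $(\beta,\lambda)$-weak.*

*Proof.* Put $\rho=\beta\lambda/(8nq)$. Given an edit, round each written entry down to a multiple of $\rho$. The removed mass goes to the value 0, so the tables remain valid. Each row moves by at most $q\rho$ in total variation. By coupling the two networks node by node, the probability of any event moves by at most $nq\rho=\beta\lambda/8$.

A cell that was at least $\beta$ therefore remains at least $\beta/2$, and its logarithm moves by at most $\lambda/4$. So every $(\beta,\lambda)$-weak node is $(\beta/2,2\lambda)$-weak after rounding.

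A written entry of a rounded edit is specified by its node, the parent set of that node, its position in the table, and its value. The number of rounded edits with $k$ entries is thus at most
$$\big(n\cdot n^d\cdot Q\cdot2/\rho\big)^k\le\big(L/(\beta\lambda)\big)^k\le\varepsilon^{-4k}.$$

Fix one rounded edit, which fixes $G$ and $B$, and draw the tables from $\nu$. Condition on the original tables of $B$. This determines whether the edit is valid, and what the edited tables are. The other tables remain smoothed. By Theorem 2, the probability that the edit is valid and leaves more than $C(2k+\kappa)$ nodes outside $B$ that are $(\beta/2,2\lambda)$-weak is at most
$$(2L\lambda)^{2k+\kappa+1}\le\varepsilon^{4k+2\kappa+2}.$$

We sum over all rounded edits and all $k\le nQ$, and multiply by $n^\kappa$ to pass from $\nu$ to $\mu$. The failure probability is at most
$$(nQ+1)(n\varepsilon^2)^\kappa\varepsilon^2\le\varepsilon\le\delta/2.\qquad\square$$

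### 3.2 The Algorithm

Algorithm 1 is the SGS algorithm [2], limited to order $d$ and equipped with a conservative collider rule as in [11]. Our contribution is its analysis. Unlike in SCD or PC, no test is chosen on the basis of an earlier answer.

> **Algorithm 1.** *Exhaustive conservative discovery*
>
> **Input:** $N=\lceil50\,\beta^{-4}\lambda^{-2}\ln(16T/\delta)\rceil$ samples, with $\beta,\lambda$ as in (2)
>
> **Output:** A set of edges and a set of triples $u\to c\leftarrow v$
>
> 1. For every probe $\tau$, compute $\hat\Delta(\tau)$ from the empirical cells.
> 2. *Accept* a set $S$ with $|S|\le d$ for the pair $\{u,v\}$ if $|\hat\Delta(u,v,S,s)|<\beta^2\lambda/2$ for all $s$.
> 3. Report the edge $u-v$ if no set is accepted for $\{u,v\}$.
> 4. Report $u\to c\leftarrow v$ if the edges $u-c$ and $v-c$ are reported, the edge $u-v$ is not, and no set accepted for $\{u,v\}$ contains $c$.

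Since $q\le1/\gamma$, both the sample size and the running time are $(n/\gamma)^{O(d)}(\phi/\delta)^{O(1)}$.

By Hoeffding's inequality, with probability at least $1-\delta/2$ every empirical cell is within $\beta^2\lambda/10$ of its true value. We then call the sample *accurate*. For an accurate sample, $|\hat\Delta-\Delta|\le0.4\,\beta^2\lambda$ for all probes, and the following statements hold.

**(A)** *If $u\prec v$ are not adjacent in $G$, then $\Pi_v$ is accepted for $\{u,v\}$.* This follows from the local Markov property.

**(B)** *If $c$ is not $(\beta,\lambda)$-weak, and a probe $(u,v,S,s)$ belonging to $c$ has all cells at least $\beta$, then $S$ is not accepted for $\{u,v\}$.* Indeed, $|F|>\lambda$ implies $|\Delta|\ge\beta^2(e^\lambda-1)\ge\beta^2\lambda$.

We also use a fact about DAGs.

**(C)** *If $u\prec v$, and $c$ is adjacent to both but is not a child of both, then $c\in\Pi_v$.* Indeed, $c$ is a parent of $u$ or of $v$, so $c\prec v$.

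**Theorem 4.** *Suppose the edited tables of a tuned network are also $\gamma$-positive. With probability at least $1-\delta$, there is a set $W$ of at most $b+C(2k+\kappa)$ nodes such that the output of Algorithm 1 has the following properties.*

1. *Every reported edge is in the skeleton of $G$.*
2. *For every $c\notin W$, all edges between $c$ and its parents, and all v-structures centered at $c$, are reported.*
3. *All but at most $d(d-1)|W|$ of the reported triples consist of two arcs of $G$.*

*Proof.* Assume that the conclusion of Theorem 3 holds and that the sample is accurate. Let $W$ consist of $B$ and the $(\beta,\lambda)$-weak nodes. Statement 1 follows from (A).

All tables are $\gamma$-positive, so all cells are at least $\beta$. Let $c\notin W$. By (B), applied to arc probes, every edge between $c$ and a parent is reported. If $u,v\in\Pi_c$ are not adjacent, then $u-v$ is not reported. By (B), applied to collider probes, no set accepted for $\{u,v\}$ contains $c$. This proves statement 2.

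Suppose that $u\to c\leftarrow v$ is reported, with $u\prec v$, but $c$ is not a child of both. By statement 1 and (C), we have $c\in\Pi_v$. If $u$ and $v$ were not adjacent, then (A) would prevent the report. So $u\to v$ is an arc whose edge was missed, and $v\in W$ by statement 2. There are at most $d(d-1)|W|$ triples with $v\in W$ and $u,c\in\Pi_v$. □

In particular, at most $d|W|$ edges are missed. If a variable ordering is supplied, as in [1], then orienting the reported edges along it gives a subgraph of $G$ that lacks at most $d|W|$ arcs.

### 3.3 Variant for Arbitrary Tables

When edited tables contain zeros, cells may vanish and (B) may not apply. This problem need not stay near $B$, since a circuit of deterministic nodes can almost determine a variable that is not one of its inputs. The next lemma shows that only $O(b)$ variables are affected. Its use of an entropy budget is in the spirit of correlation rounding [22]. Put
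$$C'=\big(1+2\beta^{-2}\ln q\big)^{d+1}.$$

**Lemma 3.** *Suppose all tables outside $B$ are $\gamma$-positive. There is a set $W'\supseteq B$ with $|W'|\le C'|B|$ that has the following property. For any distinct $u,v\notin W'$ and any set $S$ of at most $d$ other nodes, some probe $(u,v,S,s)$ has all cells at least $\beta$. The set $S$ is allowed to meet $W'$.*

*Proof.* Put $\eta=\beta^2/2$ and $W_0=B$. With $I$ denoting mutual information in nats, define
$$W_{l+1}=W_l\cup\{j:\ I(X_j;X_{W_l}\mid X_{\prec j})>\eta\}.$$
By the chain rule, these mutual informations sum over $j$ to $H(X_{W_l})\le|W_l|\ln q$. Hence $|W_{l+1}|\le(1+\eta^{-1}\ln q)|W_l|$, and $W'=W_{d+1}$ has the stated size.

Now take $u,v,S$. The $d+1$ sets $W_{l+1}\setminus W_l$, for $0\le l\le d$, are disjoint, so one of them misses $S$. For this $l$, put
$$Y=S\cap W_l,\qquad R=(S\setminus Y)\cup\{u,v\}.$$
Then $R$ is disjoint from $W_{l+1}$. Choose a most likely value $y$ of $X_Y$, and let $E$ be the event $X_Y=y$. We have $P(E)\ge q^{-|Y|}\ge\gamma^{|Y|}$. It suffices to show that $P(X_R=x_R,\,E)\ge\beta$ for every $x_R$.

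List $R$ as $j_1\prec\dots\prec j_m$. Let $P_i$ be the network in which the tables of $j_1,\dots,j_i$ are replaced by the constants prescribed by $x_R$, so that $P_0=P$. The replaced tables are $\gamma$-positive, so $P_i\le\gamma^{-i}P$ pointwise.

Fix $i$ and write $j=j_i$. The networks $P_{i-1}$ and $P_i$ give the same law to $X_{\prec j}$. Both use the tables of $P$ after $j$, and $P_{i-1}$ also does so at $j$. Therefore
$$P_i(E)-P_{i-1}(E)=\sum_wP_{i-1}(X_{\prec j}=w)\Big(P(E\mid X_{\prec j}=w,X_j=x_j)-P(E\mid X_{\prec j}=w)\Big).$$
Using $P_{i-1}\le\gamma^{1-i}P$ and $P(X_j=x_j\mid X_{\prec j}=w)\ge\gamma$, we obtain
$$|P_i(E)-P_{i-1}(E)|\le\gamma^{-i}\,\mathbb E\big|P(E\mid X_{\preceq j})-P(E\mid X_{\prec j})\big|\le\gamma^{-i}\sqrt{\eta/2}=\gamma^{-i}\beta/2.$$
The second inequality follows from the inequalities of Pinsker and Jensen, because $E$ is determined by $X_{W_l}$ and $j\notin W_{l+1}$.

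Since $\sum_{i\le m}\gamma^{-i}\le2\gamma^{-m}$, we get $P_m(E)\ge\gamma^{|Y|}-\gamma^{-m}\beta$. Finally, $m+|Y|\le d+2$, so
$$P(X_R=x_R,\,E)\ge\gamma^mP_m(E)\ge\gamma^{d+2}-\beta=\beta.\qquad\square$$

**Theorem 5.** *For any tuned network, with no positivity assumption on the edited tables, the following hold with probability at least $1-\delta$.*

1. *Every edge reported by Algorithm 1 is in the skeleton of $G$.*
2. *There is a set $W$ with*
$$|W|\le C'b+C(2k+\kappa)\le\gamma^{-O(d^2)}(b+\kappa)$$
*such that the reported edges and triples that avoid $W$ are exactly the edges and v-structures of $G$ that avoid $W$.*

*Proof.* Assume again that the conclusion of Theorem 3 holds and that the sample is accurate. Statement 1 follows from (A). Let $W$ consist of the set $W'$ of Lemma 3 and the $(\beta,\lambda)$-weak nodes. Its size is as stated, since $k\le q^{d+1}b$ and $q\le1/\gamma$.

Let $u\to c$ be an arc that avoids $W$. For every $S$, Lemma 3 gives an arc probe $(u,c,S,s)$ with all cells at least $\beta$. By (B), the edge is reported.

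Let $u\to c\leftarrow v$ be a v-structure that avoids $W$. Its two edges are reported, and $u-v$ is not. For every $S$ containing $c$, Lemma 3 gives a collider probe $(u,v,S,s)$ with all cells at least $\beta$. By (B), the triple is reported.

Conversely, let a reported triple $u\to c\leftarrow v$ avoid $W$, with $u\prec v$. Every edge that avoids $W$ is reported, so $u$ and $v$ are not adjacent in $G$. By (A), $\Pi_v$ is accepted, so $c\notin\Pi_v$. By statement 1 and (C), $c$ is a child of both $u$ and $v$. □

Thus, after $W$ is deleted, the output is the pattern of the induced subgraph $G-W$. The algorithm does not identify $W$.

## 4 Error Propagation Analysis

We analyze several explicit networks, all with binary variables and $\kappa=0$. In this section a node and its variable share a name.

### 4.1 Propagation in SCD

SCD [1] visits the nodes in a given topological order. It adds the arc $u\to v$ when $u$ and $v$ are dependent given the Markov blanket of $u$. The blanket consists of the parents, children and co-parents of $u$ in the graph already built on the predecessors of $v$. The procedure is correct under faithfulness, but its mistakes are not bounded in terms of $b$.

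**Proposition 1.** *For every odd $n\ge5$, there is a tuned network with $d=2$ and a single edited table, which is $1/4$-positive, on which SCD almost surely adds $(n-3)/2$ false arcs. This holds with a correct ordering and exact independence tests.*

*Proof.* Use the ordering $x,x',h,m_1,\dots,m_\ell,y_1,\dots,y_\ell$, where $n=2\ell+3$. The arcs are
$$x\to h\leftarrow x',\qquad h\to m_i,\qquad m_i\to y_i\leftarrow x'.$$
Draw any smoothed tables, and put $p=P(x=1)$ and $p'=P(x'=1)$. The adversary sets
$$P(h=1\mid x,x')=\tfrac12+\tfrac14(x-p)(x'-p').$$
Each of $x$ and $x'$ is now separately independent of $(h,m_1,\dots,m_\ell)$. So SCD misses both arcs into $h$, and almost surely gives each $m_i$ the single parent $h$.

We show by induction that SCD gives $y_i$ exactly the parents $x,x',m_i$. With the earlier tables fixed, an independence involving $y_i$ is a system of polynomial equations in the table of $y_i$. If it fails for one table, then it fails almost surely. There are four cases.

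1. *The nodes $m_i$ and $x'$.* The variable $y_i$ could be a copy of either one, and the earlier variables have a positive distribution. Both arcs are added.
2. *A node $m_j$ with $j\ne i$.* Its blanket is $\{h\}$ or $\{h,y_j,x,x'\}$, and this set d-separates it from $y_i$. No arc is added.
3. *The node $h$.* Its blanket is $\{m_1,\dots,m_\ell\}$. Since $x'$ is independent of $(h,m_1,\dots,m_\ell)$, the test finds independence. No arc is added.
4. *The node $x$.* Given $x'$ and all $m_j,y_j$ with $j<i$, the variables $x,h,m_i$ form a binary Markov chain. Its first link is a dependence because $x'\ne p'$, and its second is one almost surely. So $x$ and $m_i$ are conditionally correlated. For $i>1$, this conditioning set is the blanket of $x$, and the table $y_i=m_i$ gives a dependence. For $i=1$, the blanket is empty, and the table $y_1=m_1x'$ gives $\operatorname{Cov}(x,y_1)=p'\operatorname{Cov}(x,m_1\mid x'=1)\ne0$. In both situations the false arc $x\to y_i$ is added. □

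On this network, with high probability, Algorithm 1 reports no false edge and misses a number of edges bounded independently of $n$.

### 4.2 Limits of the Guarantees

An adversary who sees the other tables can hide arcs between nodes that it never edits, at a rate of almost one arc per entry. So the dependence on $k$ in Theorems 3 and 4 has the right order.

**Proposition 2.** *For every $d\ge2$, there is a tuned network with $1/5$-positive tables, $b=1$ and $k=2^d$, in which $k-1$ arcs between unedited nodes have independent endpoints. Here $\phi$ depends only on $d$.*

*Proof.* Use the values $\pm1$. Take roots $x_1,\dots,x_d$ and a common child $a$. For each nonempty $I\subseteq\{1,\dots,d\}$, take another common child $u_I$ of the roots, and a node $v_I$ with parents $u_I$ and $a$. Write $\chi_I=\prod_{i\in I}x_i$, and give $a$ the table $\mathbb E[a\mid x]=\sum_If_I\chi_I$.

As reference tables for the other nodes, let the roots be uniform, $\mathbb E[u_I\mid x]=\chi_I/2$, and $\mathbb E[v_I\mid u_I,a]=a/2$. Then $\operatorname{Cov}(u_I,v_I)=f_I/4$. By the implicit function theorem, whenever these other tables lie in a small enough box around the reference, a small vector $(f_I)$ makes all the covariances zero. Draw the tables uniformly from such a box, and let the adversary write the corresponding table for $a$. Almost surely the table of $v_I$ depends on $u_I$, yet the two variables are independent. □

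The last result applies to all learners. Its first part shows that Theorem 5 is optimal in $b$ up to a constant factor. Its second part shows that, without positivity, one must count affected nodes and not wrong edges.

**Proposition 3.** *Fix any learner and any sample size.*

1. *If $b\le n$ is a multiple of 3, there is a tuned network with $d=2$ and $b$ edited tables, all $1/4$-positive, for which the smallest set $W$ outside which the output is exact has expected size at least $2b/9$.*
2. *There is a tuned network with $d=1$ and one deterministic edited table for which the learner is wrong about at least $n-2$ adjacencies in expectation.*

*Proof.* For the first part, let $G_0$ be empty and split $B$ into triples. In each triple choose one node uniformly at random. Make the other two uniform roots, and let the chosen node equal their sum modulo 2 with probability $3/4$. The distribution does not depend on these choices, but the three possible patterns of a triple are different. So the learner is wrong on each triple with probability at least $2/3$, and $W$ must meet every such triple.

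For the second part, take an arc $h\to h'$. Give each other node a single parent, chosen uniformly from $\{h,h'\}$, and draw the tables independently of these choices. The adversary makes $h'$ a copy of $h$. The data are then independent of the choices. So each of the $2(n-2)$ possible edges between $\{h,h'\}$ and the other nodes is decided wrongly with probability $1/2$.

In both parts, averaging gives a fixed set of choices with the stated loss. □

## 5 Conclusion and Future Work

For smoothed positive discrete networks of bounded in-degree, the genericity argument for faithfulness survives tuning in a quantitative form. The number of nodes at which low-order tests miss an arc or a collider is at most proportional to the amount of tuning. Algorithm 1 turns this into a polynomial time guarantee whose dependence on the number of edited tables is optimal up to a constant factor.

The guarantee concerns the pattern. It does not cover orientations derived from the pattern, since a single v-structure can decide the direction of a whole chain. We leave the following questions open.

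- **Constants:** Does Theorem 1 hold with a constant independent of $\gamma$? Can the factor $\gamma^{-O(d^2)}$ in Theorem 5 be reduced to $\gamma^{-O(d)}$?
- **Fewer tests:** SCD makes $O(n^2)$ tests given an ordering, while Algorithm 1 makes $n^{O(d)}$ tests without one. Can errors be contained at a cost whose exponent of $n$ does not depend on $d$?
- **Continuous variables:** The diagonal bound in Lemma 1 uses the positivity of discrete tables. We do not know whether Theorem 2 has an analogue for linear Gaussian networks.

## References

1. S. Lee, J. Yang, and S. Park, "A new polynomial time algorithm for Bayesian network structure learning," in *ADMA*, LNAI 4093, pp. 501–508, 2006.
2. P. Spirtes, C. Glymour, and R. Scheines, *Causation, Prediction, and Search*. Springer, 1993.
3. C. Meek, "Strong completeness and faithfulness in Bayesian networks," in *UAI*, 1995.
4. H. Andersen, "When to expect violations of causal faithfulness and why it matters," *Philosophy of Science*, vol. 80, 2013.
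5. G. F. Cooper and E. Herskovits, "A Bayesian method for the induction of probabilistic networks from data," *Machine Learning*, vol. 9, 1992.
6. T. Verma and J. Pearl, "Equivalence and synthesis of causal models," in *UAI*, 1990.
7. P. Boeken, P. Forré, and J. M. Mooij, "Are Bayesian networks typically faithful?," arXiv:2410.16004.
8. C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu, "Geometry of the faithfulness assumption in causal inference," *Annals of Statistics*, vol. 41, 2013.
9. M. Drton, L. Henckel, B. Hollering, and P. Misra, "Faithlessness in Gaussian graphical models," arXiv:2404.05306.
10. T. Boege, T. Kahle, A. Kretschmer, and F. Röttger, "The geometry of Gaussian double Markovian distributions," arXiv:2107.00134.
11. J. Ramsey, J. Zhang, and P. Spirtes, "Adjacency-faithfulness and conservative causal inference," in *UAI*, 2006.
12. G. Raskutti and C. Uhler, "Learning directed acyclic graph models based on sparsest permutations," *Stat*, vol. 7, 2018.
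13. A. Marx, A. Gretton, and J. M. Mooij, "A weaker faithfulness assumption based on triple interactions," in *UAI*, 2021.
14. E. Jahn, V. Chandrasekaran, F. Eberhardt, and L. Schulman, "Causal discovery with false positive error control," arXiv:2611.25376, 2026.
15. J. Harviainen, P. Parviainen, and V. S. Sharma, "Learning Bayesian and Markov networks with an unreliable oracle," arXiv:2603.09563, 2026.
16. D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *Journal of the ACM*, vol. 51, 2004.
17. A. Blum and J. Spencer, "Coloring random and semi-random k-colorable graphs," *Journal of Algorithms*, vol. 19, 1995.
18. M. Talagrand, "How much are increasing sets positively correlated?," *Combinatorica*, vol. 16, 1996.
19. N. Alon, "Perturbed identity matrices have high rank: Proof and applications," *Combinatorics, Probability and Computing*, vol. 18, 2009.
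20. L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
21. J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
22. P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *SODA*, 2012.
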